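# On Performance Guarantees for Greedy Modularity Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy agglomeration is a standard heuristic for maximizing modularity, yet the worst-case results known about it are negative. We ask on which graphs it can be trusted, however its ties are broken. If every subgraph has at most $d$ edges per node, then every run attains a $1/(10d)$ fraction of the maximum modularity, up to an additive term $4/\sqrt m$. If the maximum degree is $o(m)$, the asymptotic approximation factor lies between $4d-36$ and $4d$ for every tie-breaking rule. Under the same degree condition, we determine the minor-closed classes on which all runs are asymptotically optimal. They are exactly those that omit some chain of triangles.

## 1 Introduction

Modularity [1] is among the most widely used quality measures for graph clusterings. The greedy algorithm of Newman [2] and Clauset, Newman and Moore [3] optimizes it by starting from singletons and always performing the most profitable merge. Brandes et al. [4] showed that, on two cliques joined by a perfect matching, unlucky tie-breaking yields modularity 0 although almost $1/2$ is attainable. They also gave graphs on which the algorithm loses a factor of 2 regardless of ties. Experiments show very unbalanced cluster growth [5], while popular heuristics score well on trees [6].

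Approximation guarantees exist for other algorithms. They cover power-law graphs [7] and sparse regular graphs [8], or bound the additive error [9,10]. For weighted graphs, no constant factor is possible unless $\mathcal P=\mathcal{NP}$ [9]. Sparse graphs without large degrees are also known to *have* good clusterings [11,12,13]. In particular, the optimum tends to 1 in every proper minor-closed class when the maximum degree is sublinear [14]. We know of no worst-case result showing that the greedy algorithm *finds* a fixed fraction of the optimum, even on trees.

In this paper we ask which features of the examples in [4] are needed to defeat the greedy algorithm. Those graphs are dense, and we prove that an unbounded loss requires dense subgraphs. On all graphs of bounded arboricity, including planar graphs, every run is a constant-factor approximation up to a vanishing additive term. For sublinear maximum degree we determine the factor up to an additive constant, and show that no tie-breaking rule does substantially better. A bounded loss can occur on very simple graphs. Within minor-closed classes, we show that long chains of triangles are its only cause.

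Section 2 fixes notation, and Sect. 3 gives two basic inequalities. The guarantees are proved in Sect. 4 and matched by a graph family in Sect. 5. Section 6 characterizes asymptotic optimality. We return to concrete examples in Sect. 7 and close in Sect. 8. The lemmas are proved in the appendices.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $m\ge1$ edges, maximum degree $\Delta$ and no isolated nodes. We write $k_v$ for the degree of $v$ and $c_{vw}$ for the number of common neighbors of $v$ and $w$, so $c_{vv}=k_v$. For $S\subseteq V$, let $\deg(S):=\sum_{v\in S}k_v$, and call $x(S):=\deg(S)/2m$ the *share* of $S$. The number of edges inside $S$ is $e(S)$, and the number between disjoint sets $A,B$ is $e(A,B)$. We put $a_+:=\max\{a,0\}$.

We call $G$ *$d$-sparse* if $e(S)\le d|S|$ for all $S\subseteq V$. Graphs of arboricity or degeneracy at most $d$ are $d$-sparse.

### 2.1 Modularity and the Greedy Algorithm

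The modularity of a clustering $\mathcal C$, that is, of a partition of $V$, is
$$q(\mathcal C):=\sum_{C\in\mathcal C}\Big(\frac{e(C)}m-x(C)^2\Big).$$
Its maximum is denoted by $q^*(G)$. Merging clusters $A$ and $B$ increases $m\,q$ by the *gain*
$$\gamma(A,B):=e(A,B)-\frac{\deg(A)\deg(B)}{2m}.$$
The greedy algorithm starts from singletons and repeatedly merges a pair of maximum gain. Gains are additive in each argument, so once no gain is positive, none becomes positive again [3]. We let the algorithm stop at that point. All its clusters are then connected, and its output $\mathcal C$ satisfies
$$m\,q(\mathcal C)=(\text{sum of the gains of all merges})-\frac1{4m}\sum_{v\in V}k_v^2. \tag{1}$$
A *run* is an execution with any resolution of ties. The smallest and largest modularity returned by a run are denoted by $q^-(G)$ and $q^+(G)$.

### 2.2 Bridge-Depth

In Sect. 6 we use a parameter of Bougeret, Jansen and Sau [15]. A *tree of bridges* is a subtree, possibly a single node, all of whose edges are bridges. The *bridge-depth* $\operatorname{bd}(G)$ is 0 for the graph without nodes, and is the maximum over the components for a disconnected graph. For connected $G$ it is $1+\min_F\operatorname{bd}(G-V(F))$, where $F$ ranges over the trees of bridges. We need two results from [15, Proposition 3.2 and Sect. 4].

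**(B1)** The treewidth of $G$ is at most $\operatorname{bd}(G)$.

**(B2)** For every $j$, each graph of sufficiently large bridge-depth has disjoint connected node sets $S_1,\dots,S_j$ with $e(S_i,S_{i+1})\ge2$ for all $i<j$.

## 3 Basic Observations

Fix a run and a threshold $0<\lambda<\sqrt{2m}$. A cluster $C$ is *light* if $\deg(C)\le\lambda$, and *heavy* otherwise. The *first phase* lasts as long as some two light clusters are adjacent. Every merge in it gains at least $1-\lambda^2/2m>0$.

The rest of the run is the *second phase*. Here light clusters are pairwise non-adjacent. Hence each merge involves at most one light cluster, which we say is *absorbed*, and no new light cluster arises. Let $\Gamma_1$ and $\Gamma_2$ be the total gains of the two phases.

Gains in the second phase may be small, but any remaining light singleton bounds them from below.

**Lemma 1.** *Consider any moment of the second phase, including its end. Let $g$ be the gain of the next merge, with $g=0$ at the end. Let $\beta$ be the total share of the light clusters, and $W'$ the set of nodes forming light singleton clusters. Then every $v\in W'$ satisfies*
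$$g\ \ge\ \beta+\frac25\sum_{w\in W'}\frac{k_w}{2m}\Big(1-\frac{k_w}{k_v}\Big)_+ .$$
*In particular, every light singleton is eventually absorbed.*

The proof, in Appendix A, adds up the gains available to a singleton.

We also need an upper bound on the optimum, which can be small even in sparse graphs. For example, complete bipartite graphs have $q^*=0$ [16]. The next lemma is a robust version of that fact. For $W\subseteq V$ define
$$\delta_{vw}:=\min\{k_v,k_w\}\Big(1-\frac{c_{vw}}{\max\{k_v,k_w\}}\Big),\qquad \Phi(W):=\sum_{v,w\in W}\delta_{vw}.$$
Sums over $v,w\in W$ range over ordered pairs and include $v=w$. Note that $\delta_{vw}\geq 0$, with equality exactly if $v$ and $w$ have the same neighbors.

**Lemma 2.** *If $G$ is $d$-sparse and $W$ is an independent set, then*
$$m\,q^*(G)\le 2d\,|V\setminus W|+\frac dm\,\Phi(W).$$

## 4 The Approximation Guarantee

We describe the clustering at the end of the first phase as follows:

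- $W$ is the set of nodes forming light singletons, which is independent;
- $\mathcal Z$ is the family of the other light clusters, and $Z$ is their union;
- $X$ is the union of the heavy clusters, and $h\le 2m/\lambda$ is their number.

The first phase consists of $p=(|X|-h)+(|Z|-|\mathcal Z|)$ merges. Since $|Z|\ge2|\mathcal Z|$, we have
$$|V\setminus W|\le 2p+h. \tag{2}$$

If some degrees are of order $m$, the negative term in (1) can cancel the gains completely. We therefore compare both terms with the same quantity,
$$R:=\sum_{v,w\in W}c_{vw}+2\sum_{v\in W}\sum_{T\in\mathcal Z}\min\{k_v,\deg(T)\}.$$

**Lemma 3.** $4m\,\Gamma_2\ge R+\frac25\Phi(W)$.

**Lemma 4.** $\sum_{v\in V}k_v^2\le R+2m(p+h+\lambda)$.

Lemma 3 sums Lemma 1 over all absorptions, and Lemma 4 counts paths of length two. Both proofs are in Appendix A. After $R$ cancels, what remains matches the bound of Lemma 2.

**Theorem 1.** *Every $d$-sparse graph satisfies*
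$$q^-(G)\ \ge\ \frac{q^*(G)}{10d}-\frac4{\sqrt m}.$$

*Proof.* Take $\lambda=\sqrt{m/5}$, so that $\Gamma_1\ge 9p/10$. By (1) and Lemmas 3 and 4, the output $\mathcal C$ of the run satisfies
$$m\,q(\mathcal C)\ge\frac{2p}5+\frac{\Phi(W)}{10m}-\frac{h+\lambda}2 .$$
By Lemma 2 and (2),
$$\frac{m\,q^*(G)}{10d}\le\frac{2p}5+\frac{\Phi(W)}{10m}+\frac h5 .$$
The right-hand sides differ by $7h/10+\lambda/2$. Since $h\le2\sqrt{5m}$, this is less than $4\sqrt m$. $\square$

### 4.1 Special Case: Sublinear Maximum Degree

When $\Delta=o(m)$, the negative term in (1) is negligible and the constant improves.

**Theorem 2.** *Every $d$-sparse graph satisfies*
$$q^-(G)\ \ge\ \frac1{4d}-\frac{3\Delta}{2m}.$$

*Proof.* Take $\lambda=\sqrt m$ and put $Y:=V\setminus W$. Each node $v\in Y$ either ceases to be a singleton during the first phase, or is a heavy singleton, in which case $k_v^2/2m>1/2$. Every merge of the first phase gains at least $1/2$, and a merge of two singletons $u,v$ gains at least $1-(k_u^2+k_v^2)/4m$. Therefore
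$$\Gamma_1\ge\frac{|Y|}2-\frac1{2m}\sum_{v\in V}k_v^2 .$$

List $W$ as $w_1,w_2,\dots$ in order of absorption. Since $W$ is independent,
$$\deg(\{w_i,w_{i+1},\dots\})=m-e(Y\cup\{w_1,\dots,w_{i-1}\})\ge\big(m-d|Y|-d(i-1)\big)_+ .$$
The last expression vanishes for $i>|W|$, because $m\le d|V|$. Lemma 1 and comparison with an integral give
$$\Gamma_2\ge\frac1{2m}\sum_{i\ge0}(m-d|Y|-di)_+\ge\frac{(m-d|Y|)_+^2}{4md}\ge\frac m{4d}-\frac{|Y|}2 .$$
Insert both bounds into (1) and use $\sum_vk_v^2\le2m\Delta$. $\square$

## 5 A Matching Graph Family

A merge along a single edge gains less than 1. A growing cluster therefore monopolizes the algorithm as long as it can gain more than 1 by taking in another node. We use this to make the algorithm contract a long, thin graph to a complete bipartite one.

**Definition 1.** Let $d\ge10$ and $\ell\ge2d$ be integers, and put $r:=d-4$, $s:=2dr$ and $N:=r\ell$. A *layer* has nodes $u_{-1},u_0,\dots,u_N$, where each $u_t$ with $t\ge0$ is joined to its
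$$b_t:=\min\{t+1,\ \lceil t/\ell\rceil+4\}$$
immediate predecessors. The graph $G_{d,\ell}$ consists of $d$ disjoint layers and, for each $t=1,\dots,N$, of $s$ *connectors* adjacent to exactly the $d$ copies of $u_t$.

This graph is connected and has maximum degree at most $s+2d<2d^2$. If the layers are listed first and the connectors last, every node has at most $d$ earlier neighbors. Hence the graph is $d$-sparse.

**Lemma 5.** *Every run on $G_{d,\ell}$ begins by merging each layer into one cluster.*

The proof, in Appendix B, shows that the only freedom is the order of the layers.

**Theorem 3.** *For every integer $d\ge10$ we have $q^*(G_{d,\ell})\to1$ as $\ell\to\infty$, whereas*
$$q^+(G_{d,\ell})\le\frac1{4d-36}.$$

*Proof.* Split the indices $t$ into $\lceil\sqrt N\rceil$ nearly equal intervals, and cluster layer nodes and connectors by interval. For fixed $d$, this cuts $O(\sqrt N)$ of the $\Theta(N)$ edges, and all shares are $O(1/\sqrt N)$. Hence $q^*\to1$.

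Let $\mu$ be the fraction of edges inside layers. By Lemma 5, a cluster $C$ in the output of a run consists of a fraction $\sigma$ of the layers and a fraction $\omega$ of the connectors. Then
$$\frac{e(C)}m=\mu\sigma+(1-\mu)\sigma\omega,\qquad x(C)^2=\Big(\frac{(1+\mu)\sigma+(1-\mu)\omega}2\Big)^2\ge(1-\mu)\sigma\omega .$$
So $C$ contributes at most $\mu\sigma$, and the output has modularity at most $\mu$. A layer has $\sum_tb_t\le N(r+9)/2$ edges, and $m\ge dsN$. Thus
$$\mu\le\frac{r+9}{2s}=\frac{d+5}{4d(d-4)}\le\frac1{4(d-9)}.\qquad\square$$

**Corollary 1.** *Fix an integer $d\ge10$ and any tie-breaking rule. On $d$-sparse graphs with $\Delta=o(m)$, the asymptotic worst-case approximation factor of the greedy algorithm lies between $4d-36$ and $4d$.*

## 6 Asymptotic Optimality

We now determine when the algorithm asymptotically loses nothing. The *triangle chain* $T_\ell$ consists of a path $v_0,\dots,v_\ell$ and nodes $a_1,\dots,a_\ell$, where $a_i$ is adjacent to $v_{i-1}$ and $v_i$.

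**Lemma 6.** *We have $q^*(T_\ell)\to1$, but $q^-(T_\ell)<35/36$ for all $\ell\ge8$.*

The loss is caused by one cluster that runs along the chain. To exclude such growth when the bridge-depth is bounded, we study the history of a cluster.

Fix a run on any graph and an output cluster $A$ with $\deg(A)\ge\sqrt{2m}$. Trace $A$ back through its merges, always following a part of larger or equal degree sum. Let $A_0$ be the earliest cluster in this sequence with $\deg(A_0)\ge\sqrt{2m}$. We obtain
$$A_i=A_{i-1}\cup B_i,\qquad \deg(B_i)\le\deg(A_{i-1})\qquad(i=1,2,\dots),$$
ending with $A$. Moreover $\deg(A_0)\le\max\{\Delta,2\sqrt{2m}\}$, so
$$x(A_0)\le\sqrt{2\Delta/m}. \tag{3}$$

We call the $B_i$ *pieces*, and the edges from $B_i$ to $A_{i-1}$ the *back edges* of $B_i$. For a family $\mathcal S$ of pieces, let $x(\mathcal S)$ be its total share. Let $\varepsilon(\mathcal S)$ be the number of back edges of its pieces that end outside $\bigcup\mathcal S$, divided by $2m$.

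**Lemma 7.** *If at most $|\mathcal S|$ edges run between distinct pieces of $\mathcal S$, then $x(\mathcal S)\le7\varepsilon(\mathcal S)^{1/4}$.*

This handles pieces arranged as a forest. Removing trees of bridges, one level at a time, gives the general case.

**Lemma 8.** *For every $t$ there are constants $K_t,\kappa_t>0$ with the following property. If $\bigcup\mathcal S$ lies in an induced subgraph of bridge-depth at most $t$, then $x(\mathcal S)\le K_t\,\varepsilon(\mathcal S)^{\kappa_t}$.*

Lemmas 6–8 are proved in Appendix C.

**Theorem 4.** *For a minor-closed class $\mathcal F$, the following are equivalent.*

1. *$q^*(G)-q^-(G)\to0$ along every sequence in $\mathcal F$ with $\Delta/m\to0$.*
2. *Some triangle chain is not in $\mathcal F$.*
3. *$\mathcal F$ has bounded bridge-depth.*
4. *There are $K,\kappa>0$ such that $q^-(G)\ge1-K(\Delta/m)^\kappa$ for all $G\in\mathcal F$.*

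*Proof.* Statement 4 implies 1 because $q^*\le1$, and 1 implies 2 by Lemma 6.

That 2 implies 3 is essentially contained in [15]. Suppose that the bridge-depth is unbounded, and take sets $S_1,\dots,S_{2\ell}$ as in (B2). Each $S_{2i-1}\cup S_{2i}$ contains a cycle meeting both sets. Contract each of the two sets, within itself, onto the nodes it has on this cycle. Edges to $S_{2i-2}$ and to $S_{2i+1}$ now leave the cycle at distinct nodes. Keep one edge in each direction, and contract the cycle to a triangle while keeping their ends distinct. Contracting the kept edges yields $T_\ell$. Thus $\mathcal F$ contains every triangle chain.

It remains to derive 4 from 3. Let $\operatorname{bd}(G)\le t$, and let $\xi$ be the largest share of an output cluster $A$. If $\deg(A)<\sqrt{2m}$, then $\xi\le\sqrt{\Delta/m}$. Otherwise, the family $\mathcal S$ of all pieces of $A$ has $\varepsilon(\mathcal S)\le x(A_0)$. In both cases, by (3) and Lemma 8, we get $\xi\le K'(\Delta/m)^\kappa$ with $K',\kappa>0$ depending only on $t$.

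Contracting the output clusters gives a minor of $G$, which has treewidth at most $t$ by (B1). Its edges can therefore be oriented with all outdegrees at most $t$. Since the run has stopped, $e(C,C')\le\xi\deg(C)$ for any two clusters. Hence there are at most $2tm\xi$ inter-cluster edges. As $\sum_Cx(C)^2\le\xi$, the modularity is at least $1-(2t+1)\xi$. $\square$

Assuming $\mathcal{NP}\not\subseteq\mathrm{co}\mathcal{NP}/\mathrm{poly}$, these are also exactly the minor-closed classes for which Vertex Cover, parameterized by deletion distance to the class, has a polynomial kernel [15].

## 7 Examples Reconsidered

*Two matched cliques.* The graph in [4, Theorem 7] is $n/2$-regular on $n$ nodes, hence $d$-sparse for $d=\sqrt m/2$. It has $q^-=0$ and $q^*\ge1/2-2/n$. So the additive term of Theorem 1 cannot be replaced by any function in $o(1/\sqrt m)$, even if 10 is replaced by a larger constant.

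*Rescaled modularity.* It is observed in [4] that mapping the range $[-1/2,1]$ linearly to $[0,1]$ turns the same example into a loss of factor 2. On this scale the greedy algorithm always obtains at least $1/3$. Theorem 3 with $d\to\infty$ shows that its worst-case factor is exactly 3, even with optimal tie-breaking.

*Trees and planar graphs.* Let $\Delta=o(m)$. On forests, and on graphs of bounded tree-depth or feedback vertex number, every run returns $1-o(1)$ by Theorem 4. On planar graphs, every run returns at least $1/12-o(1)$ by Theorem 2.

A constant loss on planar graphs cannot be avoided by breaking ties well. On the square of a long path, where $q^*\to1$, the first merge must join the two nodes at one end. The resulting cluster $A$ has two edges to the next node, and no other pair is joined twice. So $A$ keeps growing while $2-4x(A)\ge1$, and $q^+<15/16$.

## 8 Conclusion

Greedy agglomeration is, up to a vanishing additive term, an approximation algorithm on uniformly sparse graphs. For sublinear degrees its factor is $4d-O(1)$, whatever the tie-breaking rule. Among minor-closed classes, triangle chains are the only obstruction to the asymptotic optimality of all runs. Two questions remain open: whether the constant 10 in Theorem 1 can be lowered to 4, and for which minor-closed classes *some* run is always asymptotically optimal.

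## A Proofs for the Guarantee

**Proof of Lemma 1.** Let $w\in W'$ have minimum degree, and put $\rho:=k_w/k_v$. Let $U$ be the union of the clusters adjacent to $w$. There are at most $k_w$ of them, and all are heavy. Adding their gains with $\{w\}$ gives $k_w(1-x(U))\le k_wg$. The other heavy clusters have total share $z:=1-\beta-x(U)$, so
$$0\le z\le g-\beta .$$

All edges at $W'$ end in heavy clusters, so $0<x(W')\le\theta:=\min\{\beta,1-\beta\}$. It therefore suffices to prove $g-\beta\ge\frac25(1-\rho)\theta$. We may assume $g-\beta<\frac25\theta$. Then $\frac35\theta\le g\le1-\frac35\theta$, and $\theta\le\frac12$ yields
$$g(1-g)\ge\tfrac35\theta\cdot\tfrac7{10}\ge\tfrac25\theta. \tag{4}$$

Now count the edges at $v$. Adding the gains of $\{v\}$ with the clusters in $U$ gives $e(v,U)\le k_wg+k_vx(U)$. Every other cluster $C$ adjacent to $v$ is heavy and satisfies
$$(1-g)\,e(v,C)\le e(v,C)-g\le k_vx(C).$$
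Consequently $1\le\rho g+x(U)+z/(1-g)$. Substituting $x(U)=1-\beta-z$ and using $z\le g-\beta$, we get
$$\beta\le\rho g+\frac{g(g-\beta)}{1-g}.$$
This rearranges to $g-\beta\ge(1-\rho)g(1-g)$, and (4) finishes the proof of the inequality. Finally, $g\ge\beta>0$ shows that the run cannot end while $W'\neq\emptyset$. $\square$

**Proof of Lemma 2.** Since $W$ is independent, $\deg(W)\le m$. For any cluster $C$,
$$m^2x(C)^2\ge\deg(C\cap W)\deg(C\setminus W)\ge\sum_{vy}k_vk_y,$$
where the sum is over the edges $vy$ inside $C$ with $v\in W$. Each inter-cluster edge contributes $m$ to $m^2(1-q(\mathcal C))$. So every clustering satisfies
$$m^2(1-q(\mathcal C))\ge\sum_{v\in W}\sum_{y\in N(v)}\min\{m,k_vk_y\}\ge\sum_{v,w\in W}c_{vw}\min\{k_v,k_w\}.$$
The second step holds because $\sum_{w\in N(y)\cap W}\min\{k_v,k_w\}$ is at most $m$ and at most $k_vk_y$. It follows that
$$m^2q^*(G)\le m^2-\deg(W)^2+\sum_{v,w\in W}\max\{k_v,k_w\}\,\delta_{vw}.$$

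Put $Y:=V\setminus W$. Then $m^2-\deg(W)^2\le2m\,e(Y)$. Since $0\le\delta_{vw}\le\min\{k_v,k_w\}$, we also have
$$\max\{k_v,k_w\}\,\delta_{vw}\le d\,\delta_{vw}+(k_v-d)_+k_w+(k_w-d)_+k_v .$$
Hence
$$m^2q^*(G)\le d\,\Phi(W)+2m\Big(e(Y)+\sum_{v\in W}(k_v-d)_+\Big).$$
With $W^+:=\{v\in W:k_v>d\}$, the bracket equals $e(Y\cup W^+)-d|W^+|$, which is at most $d|Y|$. $\square$

**Proof of Lemma 3.** Apply Lemma 1, multiplied by $2m$, to the absorption of each $v\in W$. Apply its consequence $g\ge\beta$ to each absorption of a cluster of $\mathcal Z$ that occurs while a light singleton remains. These merges are distinct, and all other gains are positive. We collect the resulting contributions to $2m\Gamma_2$.

Each $v\in W$ contributes $k_v=c_{vv}$ at its own absorption. A pair $v\in W$, $T\in\mathcal Z$ contributes $k_v$ or $\deg(T)$ when the first of the two is absorbed. If $v\in W$ is absorbed before $w\in W$, this pair contributes
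$$k_w+\tfrac25k_w(1-k_w/k_v)_+\ \ge\ c_{vw}+\tfrac25\delta_{vw}.$$
To verify the inequality, note that $\delta_{vw}\le k_w-c_{vw}$ if $k_w\ge k_v$, and $\delta_{vw}\le k_w(1-k_w/k_v)+(k_w-c_{vw})$ otherwise. Summing and doubling proves the lemma. $\square$

**Proof of Lemma 4.** Nodes outside $X$ have degree at most $\lambda$ and contribute at most $2m\lambda$. For $y\in X$, let $\alpha_y,\zeta_y,\omega_y$ count its neighbors in $X,Z,W$, respectively. Then
$$k_y^2=\omega_y^2+2\omega_y\zeta_y+\zeta_y^2+\alpha_y(\alpha_y+2\zeta_y+2\omega_y).$$
Put $z:=|Z|-|\mathcal Z|$, so that $|Z|\le2z$. All neighbors of $W$ lie in $X$. Summing over $y\in X$ therefore gives
$$\begin{aligned}
\sum\omega_y^2&=\sum_{v,w\in W}c_{vw},\\
\sum\omega_y\zeta_y&=\sum_{v\in W}\sum_{T\in\mathcal Z}\sum_{u\in T}c_{uv}\le\sum_{v\in W}\sum_{T\in\mathcal Z}\min\{k_v,\deg(T)\}+z\deg(W),\\
\sum\zeta_y^2&\le2z\,e(X,Z),\\
\sum\alpha_y(\alpha_y+2\zeta_y+2\omega_y)&\le|X|\big(2e(X)+2e(X,V\setminus X)\big)\le2m|X|.
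\end{aligned}$$
In the second line, one term $c_{uv}$ for each $T$ is bounded by the minimum, and the other $|T|-1$ terms by $k_v$. The lemma follows from $\deg(W)+e(X,Z)\le m$ and $z+|X|=p+h$. $\square$

## B The Graph Family

**Proof of Lemma 5.** The sequence $b_t$ is non-decreasing, rises in steps of at most 1, and is at most $d$. The nodes $u_{-1}$ and $u_0$ have degrees 5 and 6. For $t\ge1$, the node $u_t$ has degree $s+b_t+f_t$, where $f_t\le d$ counts its later neighbors in the layer. All degrees are at most $D:=s(1+1/r)$.

Suppose that some layers, possibly none but not all, form complete clusters, and that all other nodes are singletons. No two clusters are joined by two edges. The next merge thus minimizes the product of degree sums over adjacent pairs. The pair $u_{-1},u_0$ of an untouched layer has product 30, and every other adjacent pair has product at least $5s$. So such a pair is merged.

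Suppose next that this cluster has grown to $A=\{u_{-1},\dots,u_{t-1}\}$, where $1\le t\le N$. We show that the next merge adds $u_t$. We have $e(A,u_t)=b_t$ and $\deg(A)\le tD$, so
$$x(A)\,k_{u_t}\le\frac{tD^2}{2dsN}=\frac t\ell\Big(1+\frac1r\Big)^2 .$$
For $t\le3$ this is less than $1\le b_t-1$. For $t\ge4$ it is at most $t/\ell+2+1/r<b_t-1$. Hence $\gamma(A,u_t)>1$, which beats every pair joined by at most one edge. The only other candidates are pairs $A,u_j$ with $j>t$ in the same layer. For these,
$$e(A,u_j)=(b_j-(j-t))_+\le b_t .$$

If $e(A,u_j)\le b_t-1$, then $u_j$ gains less than $u_t$, because $k_{u_t}-k_{u_j}\le d$ and $x(A)<1/d$.

If $e(A,u_j)=b_t$, then $b_j>b_{j-1}$, which forces $j\le N-\ell+1\le N-d$. Shifting indices by $j-t$ then maps later neighbors of $u_t$ to later neighbors of $u_j$. So $f_j\ge f_t$ and $k_{u_j}>k_{u_t}$, and again $u_j$ gains less.

Thus the layer is completed before any other merge takes place, and the argument repeats. $\square$

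## C Growth of a Cluster

**Proof of Lemma 6.** Cutting the chain into about $\sqrt\ell$ equal segments shows that $q^*\to1$.

The algorithm may first merge $v_0$ with $a_1$, after which it adds $v_1$ along two edges. It then does the same at the other end. From then on, every adjacent pair of clusters has product of degree sums at least 8.

Suppose that the left cluster is $A=\{v_0,a_1,v_1,\dots,a_i,v_i\}$ with $x(A)\le1/6$, and that all nodes between the two end clusters are singletons. Then $i\le\ell/6\le\ell-3$, and no two clusters are joined twice. The algorithm may therefore merge $a_{i+1}$ with $v_{i+1}$, whose degree product is 8. This pair and $A$ are now the only clusters joined twice. Their gain is $2-6x(A)\ge1$, so they are merged next. Repeating this produces a cluster of share greater than $1/6$, so the output has modularity less than $1-1/36$. $\square$

**Proof of Lemma 7.** Write $b(\cdot)$ for the number of back edges of a piece or a family. We first establish two facts.

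*(i) Every family $\mathcal P$ of pieces satisfies $x(\mathcal P)\le2\sqrt{b(\mathcal P)/2m}$.* Since merges have positive gain and $\deg(A_{i-1})\ge\deg(A_i)/2$,
$$b(B_i)>\frac{\deg(A_{i-1})\deg(B_i)}{2m}\ge\frac{\deg(B_i)}{4m}\sum_{j\le i,\ B_j\in\mathcal P}\deg(B_j).$$
Summing over $\mathcal P$ gives $b(\mathcal P)\ge\deg(\bigcup\mathcal P)^2/8m$, which is (i).

*(ii) Two pieces with only one back edge each are not adjacent.* Suppose that $B_i$ and $B_j$ are a counterexample, with $i<j$. Then
$$\deg(B_j)<\frac{2m}{\deg(A_{j-1})}\le\sqrt{2m}\le\deg(A_{i-1}).$$
When $B_i$ was merged with $A_{i-1}$, some cluster $C\subseteq B_j$ was adjacent to $B_i$. But then $\gamma(B_i,C)>\gamma(B_i,A_{i-1})$, contradicting the greedy choice.

Now let $\varepsilon:=\varepsilon(\mathcal S)\le1$. Split $\mathcal S$ into the family $\mathcal S_1$ of pieces with one back edge and the family $\mathcal S_2$ of pieces with more. By hypothesis, $\sum_{B\in\mathcal S}(b(B)-1)\le2m\varepsilon$. Hence $b(\mathcal S_2)\le4m\varepsilon$, and (i) gives $x(\mathcal S_2)\le3\sqrt\varepsilon$.

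By (ii), each back edge of $\mathcal S_1$ ends outside $\bigcup\mathcal S$ or in a piece of $\mathcal S_2$. So $b(\mathcal S_1)/2m\le\varepsilon+3\sqrt\varepsilon\le4\sqrt\varepsilon$, and (i) gives $x(\mathcal S_1)\le4\varepsilon^{1/4}$. Adding the two bounds proves the lemma. $\square$

**Proof of Lemma 8.** We use induction on $t$. For $t=0$ the family is empty. Let $t\ge1$, let $H$ be the induced subgraph, and put $\varepsilon:=\varepsilon(\mathcal S)$. Choose one tree of bridges in each component of $H$ so that their union $F$ satisfies $\operatorname{bd}(H-V(F))\le t-1$. Each component of $H-E(F)$ contains exactly one node $u$ of $F$, and we call it $H_u$.

Let $\mathcal T$ consist of the pieces of $\mathcal S$ that meet $F$, and let $\mathcal R:=\mathcal S\setminus\mathcal T$. Pieces are connected, so a piece of $\mathcal T$ that meets $H_u$ contains $u$. Every edge between distinct pieces of $\mathcal T$ therefore belongs to $F$. These edges are bridges of $H$, so they form a forest on $\mathcal T$ without parallel edges. Thus Lemma 7 applies to $\mathcal T$.

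A piece $B\in\mathcal R$ lies in some $H_u-u$. Within $\mathcal S$, it can be adjacent only to pieces in $H_u-u$ and to the piece containing $u$. Call $B$ *early* if $\mathcal S$ has a piece containing $u$ and $B$ precedes that piece. Let $\mathcal E$ be the family of early pieces.

A back edge of an early piece that ends in $\bigcup\mathcal S$ ends in another early piece. A back edge of a piece of $\mathcal T$ that ends in $\bigcup\mathcal R$ ends in an early piece. Consequently
$$\varepsilon(\mathcal E)\le\varepsilon,\qquad \varepsilon(\mathcal T)\le\varepsilon+x(\mathcal E),\qquad \varepsilon(\mathcal R)\le\varepsilon+x(\mathcal T).$$
Both $\mathcal E$ and $\mathcal R$ lie in $H-V(F)$. The induction hypothesis and Lemma 7 give
$$x(\mathcal E)\le K_{t-1}\varepsilon^{\kappa_{t-1}},\qquad x(\mathcal T)\le7\big(\varepsilon+x(\mathcal E)\big)^{1/4},\qquad x(\mathcal R)\le K_{t-1}\big(\varepsilon+x(\mathcal T)\big)^{\kappa_{t-1}} .$$
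Since $\varepsilon\le1$ and $x(\mathcal S)=x(\mathcal T)+x(\mathcal R)$, the lemma follows with $\kappa_0=1$, $\kappa_t=\kappa_{t-1}^2/4$ and a suitable $K_t$. $\square$
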